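# A Capacity Threshold for Causal Inference under Network Interference without a Propensity Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average direct effect on the treated in the network interference model of Belloni, Fang and Volfovsky (2022). Treatments are independent, and their probabilities are known only to lie in $[\frac{1-\rho}2,\frac{1+\rho}2]$. On the lattice, exact matching of treatment patterns runs out of matches once a neighborhood has more than about $\log_2 n$ units. We construct an estimator that converges at a polynomial rate for neighborhoods of up to $(1-\varepsilon)\log n/\mathsf C(\rho)$ units, where $\mathsf C(\rho)$ is the Shannon capacity of the binary symmetric channel with correlation $\rho$. For $\rho$ below an absolute constant, no estimator is uniformly consistent beyond $(1+\varepsilon)\log n/\mathsf C(\rho)$ units. As $\rho\to0$ we also determine the minimax exponent at every neighborhood size below the threshold. The lower bound uses an interference function that decodes a unit's position from its neighbors' treatments, with decoding errors that no test can detect.

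## 1. Introduction

In an observational study on a network, a unit's outcome may respond to the treatments around it, and its own chance of treatment may depend on where it sits. For example, vaccine uptake varies between households for reasons that are hard to model, while the risk of infection depends on who else nearby is vaccinated. Treated and control units can then differ systematically in the interference they receive.

Belloni, Fang and Volfovsky (2022), henceforth BFV, approach this problem by assuming that interference is a single unknown function, shared by all units, of the treatment pattern in a neighborhood of unknown radius. They give two estimators of the direct effect. Their augmented inverse probability weighted (AIPW) estimator assumes that the propensity score can be estimated at a nearly parametric rate. Their outcome regression estimator needs no propensity model, and its error bound depends on the number of control units that match each treated unit's pattern exactly.

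Exact matches are scarce. Consider the square lattice with fair coin assignments, with patterns compared up to isomorphism. A pattern on $m$ neighbors occurs at most $8n2^{-m}$ times on average, so matching stops near $m=\log_2n$. We ask how much further any estimator can go without a propensity model.

The answer rests on the following observation. The treatments around a unit are a noisy transmission of the propensities around it, and hence a noisy address of the unit. A shared interference function can be confounded with the unit's own propensity by reading this address. Reading one of $n$ addresses takes $\log n$ nats, and each neighbor carries at most
$$
\mathsf C(\rho)=\tfrac{1+\rho}{2}\log(1+\rho)+\tfrac{1-\rho}{2}\log(1-\rho)\in[\rho^2/2,\rho^2].
$$
This suggests that the limit is $m=\log n/\mathsf C(\rho)$.

### 1.1 Recent development on the limits of estimation

Much of the theory of interference takes the assignment law as known (Aronow and Samii, 2017; Sävje, Aronow and Hudgens, 2021; Leung, 2022). This includes the minimax theories of Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026). The obstruction studied here is absent in that setting. With known propensities, inverse probability weighting has error $O(\sqrt{m/n})$ on the lattice.

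For independent units, Robins and Ritov (1997) showed that an unknown propensity score can rule out uniform consistency. The closest quantitative result is that of Zeng, Balakrishnan, Han and Kennedy (2024). With an unstructured covariate taking $K$ values, they show that consistency is possible if $K=o(n)$ and impossible if $K\gtrsim n\log n$. Treating the pattern as such a covariate again gives $m\approx\log_2n$. Wang and Shah (2020) and Gu (2026) develop debiasing methods for independent data that improve on the usual product of nuisance errors. Our upper bound has a similar aim, since the interference function cannot be learned in the range we consider.

The relevant information theory is channel coding (Shannon, 1948) and soft covering (Wyner, 1975; Han and Verdú, 1993). Our minimax exponent is the weak-channel limit of the soft-covering exponent of Yagli and Cuff (2019). Their theorem measures how far the output of a random codebook is from its mean. It gives neither an estimator for arbitrary propensities nor a lower bound for all estimators, and our proofs do not use it.

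### 1.2 Our contribution

Let $I$ be the limit of $m\,\mathsf C(\rho)/\log n$. We prove three results.

1. On any network, there is an oracle inequality in which likelihood ratios between the units' pattern distributions replace exact match counts (Theorem 4.1).
2. On the lattice, a polynomial rate is attainable whenever $I<1$. For $\rho\le\rho_0$, an absolute constant, no estimator is uniformly consistent when $I>1$ (Theorem 4.2).
3. As $\rho\to0$, the minimax error is $n^{-\beta(I)+o(1)}$ (Theorem 4.3), where
$$
\beta(I)=\sup_{0<t<1}\Big\{\frac t{1+t}-tI\Big\}=
\begin{cases}
\frac12-I,&0\le I\le\frac14,\\
(1-\sqrt I)^2,&\frac14\le I\le1,\\
0,&I\ge1.
\end{cases}
$$

For propensities in $[0.4,0.6]$, the first half of Theorem 4.2 allows neighborhoods that are asymptotically 34 times larger than exact matching does. The number of possible patterns can then be $n^{34}$.

The estimator combines known devices from online learning. Its multiplicative update is that of Soft-Bayes (Orseau, Lattimore and Legg, 2017), with several learning rates (Gaillard, Stoltz and van Erven, 2014) and weight sharing (Herbster and Warmuth, 1998). Its outcome forecast is defensive (Vovk, Takemura and Shafer, 2005). The use of such multiaccurate forecasts in place of a propensity model follows Kim et al. (2022).

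The lower bound starts from random coding, and it matches moments by duality in the manner of Lepski, Nemirovski and Spokoiny (1999). The difficulty is that just above the threshold a decoder makes polynomially many errors, and these could reveal the confounding. We modify the decoder so that all its Fourier coefficients are tiny, and then remove its errors one codeword at a time.

## 2. Setup

There are $n$ units on a known network $G$. We observe treatments $Z_i\in\{0,1\}$ and outcomes $Y_i$.

**Assumption 1 (Outcome model).** We have $Y_i=Z_i\tau_i+f_i(Z_{-i})+\epsilon_i$, where $\tau_i$ and $f_i$ are fixed and $|\tau_i|,|f_i|\le1$. Given $Z$, the $\epsilon_i$ are independent, centered and sub-Gaussian with parameter $1$.

**Assumption 2 (Independent treatments with overlap).** The $Z_i$ are independent. The propensities $e_i=\mathbb P(Z_i=1)$ are unknown and satisfy $|2e_i-1|\le\rho<1$.

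A *pattern of radius $k$* is a known function $g_i$ of the treatments at distance $1,\dots,k$ from $i$, with values in a set common to all units.

**Assumption 3 (Shared interference).** There is a function $f$ with $|f|\le1$ such that $|f_i(z_{-i})-f(g_i(z))|\le r$ for all $i$ and $z$.

This is the BFV model with the position of a unit as its covariate and with no restriction on the propensity function beyond overlap. The estimand is
$$
\tau=\frac1{N_1}\sum_iZ_i\tau_i,\qquad N_1=\sum_iZ_i,
$$
with $\tau=0$ if $N_1=0$.

**Example 1 (Isomorphic patterns on the lattice).** Let $G$ be the torus $\mathbb Z_L^2$, so that $n=L^2$, and let $1\le R<L/4$. The pattern of $i$ is the isomorphism class of the ball of radius $R$ rooted at $i$, with its $m=2R(R+1)$ other vertices labelled by their treatments.

For $R\ge2$, the root-preserving automorphisms of the ball are the eight symmetries of the square. Indeed, two neighbors of the root are opposite exactly when they have no second common neighbor, and a vertex at distance $k\ge2$ is determined by its neighbors at distance $k-1$.

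For Example 1 we define
$$
\mathfrak R_n(R,\rho)=\inf_{\hat\tau}\ \sup\ \mathbb E|\hat\tau-\tau|.
$$
The infimum is over all estimators, possibly randomized. The supremum is over all models satisfying Assumptions 1–3 with $r=0$. Logarithms are natural, and $c,C$ are positive constants that may change from line to line.

## 3. Estimators

We need to estimate $\sum_iZ_if(g_i)$ from the controls. The estimator has the AIPW form. Its weights come from a running estimate of the joint law of pattern and treatment. Its outcome forecast is chosen to cancel the error in those weights and need not be close to $f$.

### 3.1 Sequential estimator for a given radius

Let $D$ be the largest number of units in a ball of radius $2k$. Greedy coloring splits the units into at most $D$ groups, within each of which the balls of radius $k$ are disjoint. Put
$$
\Gamma=\frac{1+\rho}{1-\rho},\qquad c_1=\frac1{24\Gamma^2},\qquad b=2+2\sqrt{\log n}.
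$$
For each control unit, independently draw a sign $\widetilde Y_i$ whose mean is $Y_i/b$ clipped to $[-1,1]$. For treated units set $\widetilde Y_i=0$.

Let $\mathcal Q$ contain the law of $(g_i,Z_i)$ for every $i$ and every choice of propensities from a grid of mesh $n^{-3}$ in $[\frac{1-\rho}2,\frac{1+\rho}2]$. An *expert* is a triple $a=(q_a,\sigma_a,\eta_a)$ with $q_a\in\mathcal Q$, $\sigma_a=\pm1$ and $\eta_a\in\{2^{-j}:1\le j\le\lceil\log_2n\rceil\}$. There are at most $n^{CD}$ experts.

---

**Algorithm 1. One pass through a group of $N$ units**

**Step 0.** Label the units $t=1,\dots,N$ in uniformly random order, and set $W_1(a)=1$ for all $a$. Run Steps 1–3 for each $t$.

**Step 1.** Define
$$
\hat P_t=\frac{\sum_aW_t(a)\eta_aq_a}{\sum_aW_t(a)\eta_a},\qquad
\hat w_t(g)=\frac{\hat P_t(g,1)}{\hat P_t(g,0)},
$$
$$
u_{t,a}(g)=\sigma_a\{\hat w_t(g)q_a(g,0)-q_a(g,1)\},\qquad
\hat\varphi_t(g)=\operatorname{sign}\sum_aW_t(a)\eta_au_{t,a}(g).
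$$

**Step 2.** Record $S_t=Z_t\hat\varphi_t(g_t)+(1-Z_t)\hat w_t(g_t)\{\widetilde Y_t-\hat\varphi_t(g_t)\}$.

**Step 3.** Set $W_{t+1}(a)=W_t(a)(1+\eta_aG_{t,a})+1$, where
$$
G_{t,a}=\frac{q_a(g_t,Z_t)+c_1(1-Z_t)\{\widetilde Y_t-\hat\varphi_t(g_t)\}u_{t,a}(g_t)}{\hat P_t(g_t,Z_t)}-1.
$$

---

The estimator $\hat\tau_k$ is
$$
\frac1{N_1}\Big\{\sum_iZ_iY_i-b\sum_{\rm groups}\sum_tS_t\Big\}
$$
clipped to $[-1,1]$, and is zero if $N_1=0$. On the lattice we run it with $g_i$ equal to the oriented array of treatments around $i$, which determines the isomorphism class.

### 3.2 Selecting the radius

In Example 1, suppose that we know only that $R\le\bar R$, where $\bar R=n^{o(1)}$. We use a standard Lepski-type rule. Let $\Delta_k$ be the maximal risk of $\hat\tau_k$ over the models of radius $k$, and form the intervals $\hat\tau_k\pm\bar R\Delta_k\log n$. Take the smallest $k$ for which the intervals with indices $k,\dots,\bar R$ intersect, and let $\hat\tau^{\rm ad}$ be a point of the intersection.

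## 4. Theoretical Results

### 4.1 Oracle inequality without exact matches

Let $q_i$ be the law of $(g_i,Z_i)$. For a probability vector $\mu$ on the units, write $P_\mu=\sum_i\mu_iq_i$. Define
$$
J(\eta)=\sup_\mu\ \sum_i\mu_i\sum_oq_i(o)\min\Big\{1,\ \eta\,\frac{q_i(o)}{P_\mu(o)}\Big\}.
$$
This quantity is small when a unit's pattern could plausibly have been produced by many other units, whether or not any of them produced it.

**Theorem 4.1.** *On any network, under Assumptions 1–3,*
$$
\mathbb E|\hat\tau_k-\tau|\le Cr+C\sqrt{\log n}\ \inf_{0<\eta\le1/2}\Big\{\frac{D^2\log^2n}{n\eta}+J(\eta)\Big\},
$$
*where $C$ depends only on an upper bound for $\Gamma$.*

If there are $K$ possible patterns, then $J(\eta)\le2K\eta$. Up to a factor $D$ and logarithms, the theorem therefore recovers the rate $r+\sqrt{K/n}$ that the BFV outcome regression bound gives for equally frequent patterns. On the lattice, $J$ can be far smaller.

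### 4.2 The threshold for consistent estimation

**Theorem 4.2.** *Fix $\rho\in(0,1)$, and suppose that $m\,\mathsf C(\rho)/\log n\to I\in[0,\infty]$.*

*(i) If $I<1$, there is $c>0$ such that $\mathfrak R_n(R,\rho)\le n^{-c}$ for large $n$. The estimator $\hat\tau_R$ attains this bound.*

*(ii) There is an absolute constant $\rho_0>0$ such that, if $\rho\le\rho_0$ and $I>1$, then $\liminf_n\mathfrak R_n(R,\rho)>0$.*

Part (ii) holds with the radius known and with noiseless outcomes. It therefore also holds after adding independent noise of any given law. The classes increase with $\rho$, so for every $\rho\in(0,1)$ the critical neighborhood size has order $\log n$. Thus exact matching reaches the right order, and for $\rho\le\rho_0$ its reach can be improved by exactly the factor $\log2/\mathsf C(\rho)$.

### 4.3 Rates below the threshold

**Theorem 4.3.** *Suppose that $\rho\to0$, $m=n^{o(1)}$ and $m\,\mathsf C(\rho)/\log n\to I\in[0,\infty)$. Then*
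$$
\mathfrak R_n(R,\rho)=n^{-\beta(I)+o(1)},
$$
*and $\hat\tau_R$ attains this rate.*

For $0<I<1$, the number of patterns in this regime exceeds every power of $n$, and the rate is still polynomial. Not knowing the radius leaves the exponent unchanged.

**Corollary 4.4.** *If $R\le\bar R$, then $|\hat\tau^{\rm ad}-\tau|\le2\bar R\Delta_R\log n=n^{o(1)}\Delta_R$ with probability at least $1-1/\log n$.*

We close with interference of unbounded radius. Given a nonincreasing sequence $(r_k)$, consider the lattice models satisfying Assumptions 1 and 2 in which $|f_i(z_{-i})-f_j(z'_{-j})|\le r_k$ whenever the two radius-$k$ patterns are isomorphic. This is a uniform version of the BFV approximation error, which compares units within one assignment.

**Example 2 (Polynomial and exponential decay).** For fixed $\rho\in(0,1)$ and $r_k=k^{-\alpha}$ with $\alpha>0$, the minimax error has order $(\log n)^{-\alpha/2}$. For fixed $\rho\le\rho_0$ and $r_k=e^{-k}$, it is
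$$
\exp\Big\{-(1+o(1))\sqrt{\frac{\log n}{2\,\mathsf C(\rho)}}\Big\}.
$$
Without a propensity model, even exponential decay therefore permits no polynomial rate.

**Example 3 (Sub-Gaussian decay).** For $r_k=e^{-4k^2}$ and fair coin assignments, BFV obtain the rate $n^{-1/4}/\log n$ for the interference function, and their outcome regression estimator inherits it. With unknown propensities and fixed $\rho\le1/2$, Theorem 4.1 gives the rate $n^{-1/2+\rho^2/8+C\rho^4+o(1)}$ for $\tau$.

## 5. Additional Discussion and Extensions

The constant $\rho_0$ given by the proof is very small. For larger $\rho$ we only locate the threshold between $\log n/\mathsf C(\rho)$ and $\log n/\mathsf C(\rho_0)$. The exact exponent at fixed $\rho$ also remains open.

The lower bounds use heterogeneous direct effects and isomorphic patterns, both of which the BFV model allows. They do not cover constant effects or patterns that record only counts.

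Algorithm 1 maintains up to $n^{CD}$ weights. It establishes what is statistically possible, and we do not know whether a polynomial-time estimator reaches the same threshold.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proofs for Section 4.1

The first lemma says that if the next AIPW term is biased, the experts holding the true laws gain weight on average.

**Lemma A.1.** *Fix the state of Algorithm 1 at some time, a sign $\sigma$ and a learning rate $\eta$. Let $\mu$ be a distribution on $\mathcal Q$, and put $P=\int q\,d\mu$ and $L_q=q/P$. Suppose that the next observation $(g,Z)$ has law $P$, and that $\mathbb E[\widetilde Y\mid g,Z=0]=\varphi(g)$. Then there is a function $X\in[-2,3]$ of the observation such that*
$$
X\le\frac1\eta\int\log(1+\eta G_{(q,\sigma,\eta)})\,d\mu
\quad\text{and}\quad
c_1\sigma\,\mathbb E[S-Z\varphi(g)]\le\mathbb EX+\eta+16\,\mathbb E\!\int L_q\min(1,\eta L_q)\,d\mu .
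$$

*Proof.* Let $\omega_q=q(g,1)/q(g,0)$ and $w=P(g,1)/P(g,0)$. These odds and $\hat w$ lie in $[1/\Gamma,\Gamma]$. Where $q$ vanishes, set $\omega_q=1$. Put $\lambda=P/\hat P$ and $\lambda'=\min(\lambda,3)$, and define
$$
B_q=1+\sigma c_1(1-Z)(\widetilde Y-\hat\varphi)(\hat w-\omega_q),\qquad
\bar B=1+\sigma c_1(1-Z)(\widetilde Y-\hat\varphi)(\hat w-w).
$$
Then $|B_q-1|\le1/12$, $\int L_qB_q\,d\mu=\bar B$ and $1+G_{(q,\sigma,\eta)}=\lambda L_qB_q$. Set
$$
G'_q=\lambda'L_qB_q-1\in[-1,4L_q],\qquad X=\frac1\eta\int\log(1+\eta G_q')\,d\mu.
$$
The first claimed inequality holds because $\lambda'\le\lambda$. Also $-2\le X\le\lambda'\bar B-1\le3$.

For $x\ge-1/2$ we have $\log(1+x)\ge x-\min(x^2,|x|)$. Hence
$$
\mathbb EX\ge\mathbb E[\lambda'\bar B-1]-\eta-16\,\mathbb E\!\int L_q\min(1,\eta L_q)\,d\mu.
$$
Moreover,
$$
\mathbb E[\bar B-1]=c_1\sigma\sum_g(\varphi-\hat\varphi)(g)\{\hat w(g)P(g,0)-P(g,1)\}=c_1\sigma\,\mathbb E[S-Z\varphi(g)].
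$$
It remains to show that $\mathbb E[\lambda'-1]+\mathbb E[(\lambda'-1)(\bar B-1)]\ge0$.

Let $V=\mathbb E(\lambda'-1)^2$. Since $\mathbb E[1/\lambda]\le1$,
$$
\mathbb E[\lambda'-1]\ge\mathbb E[\lambda'+1/\lambda-2]\ge V/4,
$$
where the last inequality holds pointwise both on $\{\lambda\le3\}$ and on $\{\lambda>3\}$.

Write $\lambda_z=\lambda(g,z)$, so that $w=\hat w\lambda_1/\lambda_0$, and let $d=|\lambda_0'-1|+|\lambda_1'-1|$. If $d\le1/2$, this identity gives $|\hat w-w|\le2\Gamma d$. If $d>1/2$, the same bound is trivial. Using $P(g,0)\le\Gamma P(g,1)$, we obtain
$$
\mathbb E(\bar B-1)^2\le4c_1^2\sum_gP(g,0)(\hat w-w)^2\le32c_1^2\Gamma^3V\le V/16.
$$
By Cauchy–Schwarz, $|\mathbb E[(\lambda'-1)(\bar B-1)]|\le V/4$. ∎

*Proof of Theorem 4.1.* The bound is trivial for $\eta<1/n$, and $J$ is increasing. We may therefore take $\eta$ in the grid of learning rates. Fix a group of size $N$, and put $\varphi=f/b$ and $\mathcal E_t=S_t-Z_t\varphi(g_t)$.

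*Step 1: No expert gains much.* The definitions of $\hat P_t$ and $\hat\varphi_t$ give $\sum_aW_t(a)\eta_aG_{t,a}\le0$, because $(y-\operatorname{sign}v)v\le0$ whenever $|y|\le1$. The total weight is therefore at most $(n+1)n^{CD}$. Each weight is at least one, and each factor $1+\eta_aG_{t,a}$ is positive. So for every expert and all $s\le t$,
$$
\sum_{j=s}^t\log(1+\eta_aG_{j,a})\le\log W_{t+1}(a)\le CD\log n.\tag{1}
$$

*Step 2: An idealized law.* Let $\mathbb P'$ be the law under which the propensities are rounded to the grid and, given $Z$, the signs $\widetilde Y_i$ of the controls are independent with means $\varphi(g_i)$. Let $q_i'\in\mathcal Q$ be the resulting law of $(g_i,Z_i)$. The ratios $q_i'/q_i$ are bounded above and below by constants, so rounding changes $J$ by at most a constant factor.

Under $\mathbb P'$ the units of the group are independent. Let $\mathcal H_{t-1}$ contain the identities and observations of the first $t-1$ units. Given $\mathcal H_{t-1}$, Lemma A.1 applies with $\mu$ uniform over the laws of the $N-t+1$ remaining units. Call the resulting variable $X_t$. A point mass $\mu$ shows that $J(\eta)\ge\eta$, so
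$$
\mathbb E'[\sigma\mathcal E_t-X_t/c_1\mid\mathcal H_{t-1}]\le CJ(\eta).
$$

Let $t_i$ be the time at which unit $i$ is processed. The weights $1/(N-t+1)$ increase with $t$. Summation by parts and (1) give
$$
\sum_tX_t\le\frac1\eta\sum_i\sum_{t\le t_i}\frac{\log(1+\eta G_{t,(q_i',\sigma,\eta)})}{N-t+1}
\le\frac1\eta\sum_i\frac{CD\log n}{N-t_i+1}\le\frac{CD\log^2n}\eta .
$$
Thus, at every sample point and for both signs $\sigma$,
$$
\sigma\sum_t\mathcal E_t\le M_\sigma+\frac{CD\log^2n}\eta+CNJ(\eta).\tag{2}
$$
Here $M_\sigma$ is the sum of the variables $\sigma\mathcal E_t-X_t/c_1$, each centered by its conditional mean under $\mathbb P'$. These increments are bounded, so $\mathbb E'e^{s|M_\sigma|}\le2e^{CNs^2}$ for all $s>0$.

*Step 3: The true law.* Under the true law $\mathbb P$, the signs of the controls are independent given $Z$, with means within $r/b+C/n$ of $\varphi(g_i)$. Since $|\varphi|\le1/2$, the relative entropy of $\mathbb P$ with respect to $\mathbb P'$, on $Z$ and the signs and order of this group, satisfies $\mathrm{KL}\le C+CNr^2/b^2$.

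The entropy inequality gives $s\,\mathbb E|M_\sigma|\le\mathrm{KL}+\log\mathbb E'e^{s|M_\sigma|}$. Optimizing over $s$ yields $\mathbb E|M_\sigma|\le C(\sqrt N+Nr/b)$.

Before clipping,
$$
N_1(\hat\tau_k-\tau)=\sum_iZ_i\epsilon_i+\sum_iZ_i\{f_i-f(g_i)\}-b\sum_{\rm groups}\sum_t\mathcal E_t.
$$
By (2), its expected absolute value is at most
$$
Cnr+Cb\Big\{\sqrt{nD}+\frac{D^2\log^2n}\eta+nJ(\eta)\Big\}.
$$
The first term in braces is at most $D/\eta+n\eta$ and is absorbed by the others. Finally, $N_1\ge cn$ outside an event of probability $e^{-cn}$, on which the clipped error is at most $2$. ∎

### A.2 Upper bounds for Sections 4.2 and 4.3

On the lattice, identify $(g_i,Z_i)$ with a vector $u\in\{\pm1\}^{m+1}$. Then
$$
q_i(u)=2^{-m-1}\prod_a(1+\theta_{ia}u_a),\qquad|\theta_{ia}|\le\rho.
$$

*Proof of Theorem 4.2(i).* Let $\varepsilon=(1-I)/4$. Under $q_i$, the variable $\log\{2^{m+1}q_i(u)\}$ is a sum of $O(\log n)$ independent bounded terms. Its mean is $\sum_a\mathsf C(|\theta_{ia}|)\le(I+o(1))\log n$. By Hoeffding's inequality, it exceeds $(I+\varepsilon)\log n$ with probability at most $n^{-c}$.

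For every $\mu$, the set $\{2^{m+1}P_\mu\le n^{-\varepsilon}\}$ has $P_\mu$-probability at most $n^{-\varepsilon}$. Outside these two events, $q_i/P_\mu\le n^{I+2\varepsilon}$. Hence $J(n^{-1+\varepsilon})\le n^{-c}+2n^{-\varepsilon}$. Apply Theorem 4.1 with $D=O(\log n)$. ∎

The sharp exponent needs better control of the denominator $P_\mu$.

**Lemma A.2.** *On the lattice, for $\rho\le1/2$ and $0<t<1$,*
$$
J(\eta)\le\frac{\eta^t}{1-t}\exp\Big\{(m+1)\Big(\frac{t(1+t)}2\rho^2+C\rho^4\Big)\Big\},
$$
*where $C$ is an absolute constant.*

*Proof.* Since $\min(1,x)\le x^t$, it suffices to bound $\sum_i\mu_i\sum_uq_i^{1+t}P_\mu^{-t}$. Put $x_{ia}=\operatorname{artanh}\theta_{ia}$. On $\mathbb R^{m+1}$ define
$$
L_i(u)=e^{\langle x_i,u\rangle-\|x_i\|^2/2},\qquad\Lambda=\sum_i\mu_iL_i,\qquad F=\Lambda^{-t}\sum_i\mu_iL_i^{1+t}.
$$
On the cube, $2^{m+1}q_i=e^{O(m\rho^4)}L_i$. The sum to be bounded is therefore $e^{O(m\rho^4)}\mathbb EF(u)$, with $u$ uniform on the cube.

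*Step 1: Passing to Gaussian coordinates.* Both sums defining $F$ are positive mixtures of exponentials whose coefficients are $O(\rho)$. Hence $|\partial_a^jF|\le C\rho^jF$ for $j\le4$.

As a function of one coordinate $v$, $F$ thus lies between $F(0)e^{-C\rho|v|}$ and $F(0)e^{C\rho|v|}$. A fair sign and a standard Gaussian have the same first three moments. By Taylor's theorem, the mean of $F$ under the sign is at most $1+C\rho^4$ times its mean under the Gaussian. Replacing the coordinates one at a time gives $\mathbb EF(u)\le e^{C(m+1)\rho^4}\mathbb EF(\xi)$, where $\xi$ is a standard Gaussian vector.

*Step 2: The Gaussian bound.* A change of mean gives
$$
\mathbb EF(\xi)=\sum_i\mu_i\,e^{t(1+t)\|x_i\|^2/2}\ \mathbb E\,\Lambda(\xi+(1+t)x_i)^{-t}.
$$
For $s>0$, the set $\Omega=\{\Lambda\le s\}$ is convex. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $p_i(v)=\mathbb P(\xi+vx_i\in\Omega)$ is log-concave in $v$. With $p_0=\mathbb P(\xi\in\Omega)$, this gives
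$$
p_i(1)\ge p_0^{t/(1+t)}p_i(1+t)^{1/(1+t)}\ge p_0\,p_i(1+t).
$$
On the other hand, $\sum_i\mu_ip_i(1)=\mathbb E[\Lambda(\xi)1_\Omega(\xi)]\le sp_0$. Hence $\sum_i\mu_ip_i(1+t)\le s$. This also holds if $p_0=0$, since then all the $p_i$ vanish.

Under the shifted mixture, $\Lambda$ therefore stochastically dominates a uniform variable on $[0,1]$. The mean of $\Lambda^{-t}$ is at most $1/(1-t)$. Finally, $\|x_i\|^2\le(m+1)(\rho^2+C\rho^4)$. ∎

*Upper bound in Theorem 4.3.* For fixed $t$, Lemma A.2 gives $J(\eta)\le\eta^tn^{t(1+t)I+o(1)}$. Also $D=n^{o(1)}$. Taking $\eta=n^{-1/(1+t)-tI}$ in Theorem 4.1 bounds the risk by $n^{-t/(1+t)+tI+o(1)}$. Optimize over $t$. ∎

*Proof of Corollary 4.4.* A model of radius $R$ is also a model of radius $k$ for every $k\ge R$. By Markov's inequality, all intervals with $R\le k\le\bar R$ contain $\tau$ with probability at least $1-1/\log n$. On that event the selected index is at most $R$, so both $\tau$ and $\hat\tau^{\rm ad}$ lie in the interval with index $R$. ∎

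## Appendix B. Proofs of the Lower Bounds

Besides the inequalities of Hoeffding and McDiarmid, we use three standard facts.

* **Hypercontractivity** (O'Donnell, 2014, Chapter 9). A polynomial $P$ of degree at most $\ell$ on the uniform cube satisfies $\|P\|_{10}\le3^\ell\|P\|_2$.
* **Types** (Cover and Thomas, 2006, Section 11.1). In $M$ independent draws from a law $Q$ on $d$ points, any attainable empirical distribution $\nu$ has probability at least $(M+1)^{-d}e^{-M\,\mathrm{KL}(\nu\|Q)}$.
* **Bennett's inequality** (Boucheron, Lugosi and Massart, 2013, Section 2.7). A sum of independent centered variables, each at most $b$ and with total variance at most $v$, exceeds $t$ with probability at most $\{ev/(bt)\}^{t/b}$.

### B.1 The construction

Fix $y\in(0,1]$, $0<\varepsilon\le y/10$ and a small $\gamma>0$. Write $|a|=|a_1|+|a_2|$, and put $R_0=\lfloor\frac12\sqrt{\gamma\log n}\rfloor$. Define a core and a ring,
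$$
\mathcal B=\{b\in\mathbb Z^2:|b|\le R_0\},\qquad
\mathcal A=\{a\in\mathbb Z^2:R_0<|a|\le R-R_0\},\qquad M=|\mathcal A|.
$$
The ring will carry an address, and the core will carry the confounding. We have $|\mathcal B|\sim\frac12\gamma\log n$. If $m\ge4\log n$, then $M/m=1-2R_0/R\ge1-\sqrt\gamma$.

Define $\theta>0$ by $M\,\mathsf C(\theta)=(y+\varepsilon)\log n$, and let
$$
\mathcal S=\Big\{u\in\{\pm1\}^{\mathcal A}:\sum_au_a\ge\theta M\Big\}.
$$
By Chernoff's bound, $\mathcal S$ has uniform measure at most $n^{-y-\varepsilon}$. Let $p_\rho$ be its probability under independent signs with mean $\rho$.

**Proposition B.1.** *There is $m_0=m_0(y)\ge4$ such that the following holds for every $\varepsilon$ as above and every $\gamma$ that is small enough given $(y,\varepsilon)$. Suppose that*
$$
m_0\log n\le m=n^{o(1)},\qquad m\rho^2\le5\log n,\qquad\rho=n^{-o(1)},\qquad p_\rho\ge n^{-y/3}.
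$$
*Then there is $c=c(y,\varepsilon,\gamma)>0$ such that, for large $n$ and even with noiseless outcomes,*
$$
\mathfrak R_n(R,\rho)\ge c\,\rho\,p_\rho\,n^{-(1-y)/2}\,\frac{\log n}m.
$$

It is essential for Theorem 4.2(ii) that $m_0$ does not depend on $\varepsilon$ or $\gamma$.

*Proof.* The quantities
$$
k_0=\lceil160/y\rceil,\qquad k_1=\lceil16(2k_0+12)/y\rceil,\qquad\delta_n=n^{-2k_0-10}
$$
do not depend on $\varepsilon$ or $\gamma$. Next put
$$
k_2=\Big\lceil\frac{2(2k_0+11)}\varepsilon\Big\rceil,\qquad c_0=\frac\varepsilon{16(2k_0+13)},\qquad A=c_0n^{-(1-y)/2}.
$$
We require $\gamma\le\min\{\varepsilon/10,\,1/(20k_1k_2)\}$, so that in particular $M\ge m/2$. Set $K=\lceil2/\gamma\rceil$. All estimates are for large $n$, and $u\circ v$ denotes the coordinatewise product.

*Step 1: A decoder with small Fourier coefficients.* We claim that there is a function $h$ on $\{\pm1\}^{\mathcal A}$, invariant under permutations of the coordinates, such that
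$$
\|h-1_{\mathcal S}\|_\infty\le n^{-0.8y},\qquad\hat h(\emptyset)=0,\qquad\max_T\hat h(T)^2\le n^{-(y/31)\log m_0}.\tag{3}
$$
Here $\hat h(T)=\mathbb E[h(u)\prod_{a\in T}u_a]$. Norms and expectations in this step use the uniform measure.

Let $\ell=\lfloor y\log n/30\rfloor$. Let $\mathcal V$ be the span of the characters of degree at most $\ell$ or at least $M-\ell$. Any $P\in\mathcal V$ is an orthogonal sum $P_1+\chi P_2$, where $\chi$ is the product of all coordinates and $P_1,P_2$ have degree at most $\ell$. Hence $\|P\|_{10}\le\sqrt2\,3^\ell\|P\|_2$. Combining this with $\|P\|_2\le\|P\|_1^{4/9}\|P\|_{10}^{5/9}$ gives
$$
|\mathbb E[1_{\mathcal S}P]|\le n^{-0.9y}\|P\|_{10}\le n^{-0.9y}(\sqrt2\,3^\ell)^{9/4}\|P\|_1\le n^{-0.8y}\|P\|_1.
$$
By Hahn–Banach, there is $\psi$ with $\|\psi\|_\infty\le n^{-0.8y}$ such that $h=1_{\mathcal S}-\psi$ is orthogonal to $\mathcal V$. Averaging over permutations makes $\psi$ symmetric.

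We then have $\mathbb Eh^2\le4n^{-y-\varepsilon}\le1$. Coefficients of equal degree coincide, so Parseval's identity gives $\hat h(T)^2\le\binom M\ell^{-1}\le m_0^{-\ell}$. This proves (3).

*Step 2: Two priors.* We define a prior on $(e,f,(\tau_j))$ for each $s\in\{\pm1\}$.

**Propensities.** Draw independent fair signs $x_j$, and put $e_j=(1+\rho x_j)/2$. Let $U_j=2Z_j-1$ and $\zeta_j=x_jU_j$. The $U_j$ are independent fair signs. The $\zeta_j$ are independent signs with mean $\rho$, and $\zeta$ is independent of $U$.

Choose a grid $\mathcal M$ of centers with spacing at least $2R+1$ in each coordinate and with $|\mathcal M|\ge n/(3m)$. For $i\in\mathcal M$, write $x^i=(x_{i+a})_{a\in\mathcal A}$, and define $\zeta^i$ likewise. Put $\pi=A\,\mathbb Eh(\zeta^i)$. By (3), $Ap_\rho/2\le\pi\le2A$.

**Messages.** A message is either the zero vector or an element of $\{\pm1\}^{\mathcal B}$. Let $Q_0$ put mass $1-n^{-\gamma}$ on zero and spread the rest uniformly. For $i\in\mathcal M$, let $Q_i$ be the product law on $\{\pm1\}^{\mathcal B}$ with means $s(x_{i+b}+\rho)/2$. Then $\Delta_i=dQ_i/dQ_0-1$ takes values in $[-1,n^{2\gamma}]$.

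Given $x$, independently for each $g\in\{\pm1\}^{\mathcal A}$, draw a message $\xi(g)$ with $Q_0$-density
$$
1+A\sum_{i\in\mathcal M}h(g\circ x^i)\Delta_i.
$$
This function integrates to one. Here and below, a proposed density that takes a negative value is replaced by $1$.

**Interference.** A *window* is a map $w(a)=v+\sigma a$, where $v$ is a vertex of the torus and $\sigma$ is a symmetry of the square. There are $8n$ windows. Write $g^w=(U_{w(a)})_{a\in\mathcal A}$, and let $w_i(a)=i+a$. Two windows are *near* if their centers are within distance $2R$.

Attach to unit $j$ the $8|\mathcal B|$ numbers $\xi_b(g^w)$, indexed by the pairs $(w,b)$ with $b\in\mathcal B$ and $w(b)=j$. For such a pair, $w(a)=j+\sigma(a-b)$ with $1\le|a-b|\le R$. Applying a symmetry about $j$ permutes these numbers. Their multiset is therefore a function of the isomorphic pattern of $j$, and the function is the same for every $j$.

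If at most $K$ of the numbers are nonzero, pad the nonzero ones with fair signs to obtain exactly $K$ signs, and let $f$ be their average. Otherwise let $f=0$. The padding signs are drawn independently for each isomorphism class. This defines a shared function with $|f|\le1$, chosen before the treatments are drawn.

**Direct effects.** Independently of everything above, draw independent Bernoulli$(\pi)$ variables $E_i'$ for $i\in\mathcal M$. Given these, let $K\tau_j$ for $j\in i+\mathcal B$ be independent signs with mean $-s\rho E_i'$. Set all other $\tau_j$ to zero.

The sum $K\sum_jZ_j\tau_j$ consists of $|\mathcal M|$ independent blocks. Each block is bounded by $|\mathcal B|$ and has mean $-s\rho\pi|\mathcal B|/2$. Since $\rho\pi\sqrt{|\mathcal M|}\ge n^{y/6-o(1)}$, Chebyshev's inequality gives
$$
-s\tau\ge\frac{\rho\pi|\mathcal B||\mathcal M|}{4Kn}\quad\text{with probability }1-o(1).\tag{4}
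$$
The right side is at least a constant times the claimed bound. It remains to show that the two laws of $(Z,Y)$ are at total variation distance $o(1)$.

*Step 3: Typical assignments.* Let $\mathcal U$ be the event that, for every nonempty set $\mathcal W$ of at most $k_0+1$ windows,
$$
\Big|\sum_{a\in\mathcal A}\prod_{w\in\mathcal W}g^w_a\Big|\le C_1\sqrt{M\log n}.\tag{5}
$$
Because $L>4R$, two distinct windows agree at most on one line in $\mathcal A$, which contains $O(\sqrt M)$ points. Off these lines the product in (5) has mean zero.

The sum involves at most $|\mathcal W|M$ of the $U_j$, and each occurs in at most $|\mathcal W|$ terms. McDiarmid's inequality and a union bound give $\mathbb P(\mathcal U)\to1$ for some $C_1=C_1(y)$.

Take $m_0$ large enough that
$$
k_1C_1\sqrt{\log n/M}\le1,\qquad\rho C_1\le\sqrt y/2.\tag{6}
$$
This is possible because $\log n/M\le2/m_0$ and $\rho^2\le5/m_0$. On $\mathcal U$, the arrays $g^w$ are then distinct, and so are the isomorphic patterns of the $n$ units.

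*Step 4: Intermediate experiments.* For $\mathcal N\subseteq\mathcal M$, let $\mathbb Q_{\mathcal N}$ be the law of $(U,(\xi^w)_w)$ when, given $(x,U)$, the messages $\xi^w$ are independent with $Q_0$-densities
$$
d_w^{\mathcal N}=1+A\sum_{i\in\mathcal N}h(g^w\circ x^i)\Delta_i+\pi\sum_{i\in\mathcal M\setminus\mathcal N}1\{w=w_i\}\Delta_i.
$$
On $\mathcal U$, the law of $(U,(\xi(g^w))_w)$ agrees with $\mathbb Q_{\mathcal M}$. Under $\mathbb Q_\emptyset$, each center affects only its own window. We first show that, for every $\mathcal N$,
$$
\mathbb P\Big(\min_{w,\xi}d_w^{\mathcal N}(\xi)<\tfrac12\Big)\le\delta_n.\tag{7}
$$

Fix $w$ and $\xi$. By (3) and $2\gamma\le0.8y$, every summand in $d_w^{\mathcal N}(\xi)-1$ is at least $-2c_0$. At most four centers have $w_i$ near $w$, and together they contribute at least $-1/4$.

Condition on $g^w$ and on the values of $x$ in all cores. For the remaining centers, the vectors $x^i$ are independent and uniform. Their summands are independent and centered, with total variance at most
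$$
nA^2n^{4\gamma}\cdot4n^{-y-\varepsilon}\le n^{-\varepsilon/2}.
$$
By Bennett's inequality, their sum is below $-1/4$ with probability $O(n^{-\varepsilon/(16c_0)})=O(n^{-3}\delta_n)$. A union bound over $8n$ windows and at most $2n^\gamma$ messages proves (7).

*Step 5: The decoding errors of one center.* Fix $i\in\mathcal M$. Let $\mathcal F$ be generated by $U$ and by the $x_j$ with $j\notin i+\mathcal A$. Given $\mathcal F$, the coordinates of $\zeta^i$ are still independent with mean $\rho$, and $x^i=g^{w_i}\circ\zeta^i$. Put
$$
H_w=h(g^w\circ x^i)-1\{w=w_i\}\,\mathbb Eh(\zeta^i),
$$
so that $|H_w|\le2$. Call $w$ a *false match* if $w\ne w_i$ and $g^w\circ x^i\in\mathcal S$. We need three estimates.

**(a) Several specified false matches are unlikely.** On $\mathcal U$, for any $k\le k_1$ distinct windows other than $w_i$,
$$
\mathbb P(\text{all $k$ are false matches}\mid\mathcal F)\le n^{-yk/16}.\tag{8}
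$$
To see this, let $v=\sum_wg^w\circ g^{w_i}$, with the sum over these windows. The event implies $\langle v,\zeta^i\rangle\ge k\theta M$. We have $\theta^2M\ge y\log n$. By (5) and (6), the conditional mean of $\langle v,\zeta^i\rangle$ is at most $k\theta M/2$, and $\|v\|^2\le2kM$. Hoeffding's inequality gives (8).

For $w\ne w_i$ we have $|H_w|^{1/2}\le2\cdot1\{w\text{ is a false match}\}+n^{-0.4y}$. Apply this bound to $k_0$ windows, expand the product, and use (8). For every set $\mathcal W$ of more than $k_0$ windows we obtain, on $\mathcal U$,
$$
\mathbb E\Big[\prod_{w\in\mathcal W}|H_w|^{1/2}\,\Big|\,\mathcal F\Big]\le2^{|\mathcal W|}(3n^{-y/16})^{k_0}\le C\,2^{|\mathcal W|}n^{-10}.\tag{9}
$$

**(b) There are few false matches in total.** Put $N=\max(1,n^{1-y-\varepsilon/2})$. Let $\mathcal D$ be the event that there are fewer than $2k_1k_2N$ false matches. Then
$$
\mathbb P(\mathcal D^c\cap\mathcal U)\le2\delta_n.\tag{10}
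$$
Indeed, by (8), the probability that $\mathcal U$ holds and some window has $k_1$ false matches near it is at most $8n(Cm)^{k_1}n^{-2k_0-12}\le\delta_n$.

Next let $t=\lceil k_2N\rceil$. Windows that are not near each other or near $w_i$ have independent uniform arrays, which are also independent of $x^i$. The probability that some $t$ such windows are all false matches is at most
$$
\binom{8n}tn^{-(y+\varepsilon)t}\le(8en^{-\varepsilon/2})^{k_2}\le\delta_n.
$$
If neither event occurs, take a maximal family of false matches that are not near each other or near $w_i$. It has at most $t-1$ members, and every false match is near one of them or near $w_i$. There are thus fewer than $tk_1$ false matches, which proves (10).

Put $\kappa=2A^2n^{4\gamma}$. On $\mathcal D$,
$$
\prod_w(1+2\kappa|H_w|^{3/2})\le n.\tag{11}
$$
The windows other than $w_i$ and the false matches contribute at most $\exp(n^{4\gamma-0.2y})\le2$ to this product. If $N=1$, the remaining windows contribute at most $(1+n^{4\gamma})^{2k_1k_2}=O(n^{0.4})$. If $N>1$, they contribute at most $\exp(2k_1k_2n^{4\gamma-\varepsilon/2})\le2$.

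**(c) Low-order moments nearly vanish.** If $m_0$ is large enough, then on $\mathcal U$, for $1\le|\mathcal W|\le k_0$,
$$
\mathbb E\Big[\prod_{w\in\mathcal W}H_w\,\Big|\,\mathcal F\Big]^2\le\delta_n.\tag{12}
$$
For $\mathcal W=\{w_i\}$ the expectation is zero. Otherwise choose $w^*\in\mathcal W\setminus\{w_i\}$.

The conditional expectation is a function $\Theta$ of the array whose $k\le k_0+1$ rows are $g^w$, $w\in\mathcal W\cup\{w_i\}$. Since $h$ is symmetric, $\Theta$ depends only on the empirical distribution of the $M$ columns.

First evaluate $\Theta$ at an array of independent fair signs. For uniform $u$ we can write
$$
\Theta=\mathbb E_u[\Phi(u)\,h(g^{w^*}\circ g^{w_i}\circ u)],\qquad
\Phi(u)=\prod_a(1+\rho u_a)\prod_{w\in\mathcal W\setminus\{w^*\}}H_w,
$$
where each $H_w$ is evaluated at $\zeta^i=u$. Averaging over the row $g^{w^*}$ and using Parseval's identity gives
$$
\mathbb E_{g^{w^*}}\Theta^2=\sum_T\hat\Phi(T)^2\hat h(T)^2\le4^{k_0}(1+\rho^2)^M\max_T\hat h(T)^2\le4^{k_0}n^5\max_T\hat h(T)^2.
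$$

The actual windows may overlap, so their rows need not be independent. However, by (5), their empirical column distribution $\nu$ satisfies
$$
\mathrm{KL}(\nu\|\mathrm{unif})\le\chi^2(\nu\|\mathrm{unif})\le2^kC_1^2\log n/M.
$$
An array of independent fair signs therefore has this same empirical distribution with probability at least $n^{-2^k(1+C_1^2)}$. It follows that the actual value satisfies $\Theta^2\le n^{C_2}\max_T\hat h(T)^2$, with $C_2=C_2(y)$. By (3), a sufficiently large $m_0=m_0(y)$ gives (12). This is the last condition on $m_0$.

*Step 6: Removing the errors of one center.* Let $i\in\mathcal N$ and $\mathcal N'=\mathcal N\setminus\{i\}$. Then
$$
d_w^{\mathcal N}=d_w^{\mathcal N'}+AH_w\Delta_i,
$$
and both $d_w^{\mathcal N'}$ and $\Delta_i$ are $\mathcal F$-measurable. Condition on $\mathcal F$, on the event $\mathcal U'=\mathcal U\cap\{\min d^{\mathcal N'}\ge1/2\}$.

In the experiment indexed by $\mathcal N'$, the variables $\phi_w=A\Delta_i(\xi^w)/d_w^{\mathcal N'}(\xi^w)$ are independent and centered, with variance at most $\kappa$. Let $\mathcal D'=\mathcal D\cap\{\min d^{\mathcal N}\ge1/2\}$ and $\delta=\mathbb P(\mathcal D'^c\mid\mathcal F)$. By (7) and (10), $\mathbb E[\delta1_{\mathcal U'}]\le3\delta_n$.

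In the experiment indexed by $\mathcal N$, consider the part of the law of the messages that comes from $\mathcal D'$. With respect to their law in the experiment indexed by $\mathcal N'$, it has density
$$
\sum_{\mathcal W}T_{\mathcal W}\prod_{w\in\mathcal W}\phi_w,\qquad
T_{\mathcal W}=\mathbb E\Big[1_{\mathcal D'}\prod_{w\in\mathcal W}H_w\,\Big|\,\mathcal F\Big].
$$
This follows by expanding $\prod_w(1+H_w\phi_w)$. The remaining part has mass $\delta$, and $T_\emptyset=1-\delta$. By orthogonality, the $L^1$ distance between the two conditional laws is at most
$$
2\delta+\Big(\sum_{\mathcal W\ne\emptyset}\kappa^{|\mathcal W|}T_{\mathcal W}^2\Big)^{1/2}.
$$

For $1\le|\mathcal W|\le k_0$, (12) gives $T_{\mathcal W}^2\le C(\delta_n+\delta)$. There are at most $(8n)^{k_0}$ such sets, and $\kappa\le n^{1/2}$. Their total contribution to the sum has expectation $O(n^{-10})$ on $\mathcal U'$.

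For $|\mathcal W|>k_0$, Cauchy–Schwarz gives
$$
T_{\mathcal W}^2\le\mathbb E\Big[\prod_{\mathcal W}|H_w|^{1/2}\Big|\mathcal F\Big]\ \mathbb E\Big[1_{\mathcal D}\prod_{\mathcal W}|H_w|^{3/2}\Big|\mathcal F\Big].
$$
By (9) and (11), these sets contribute at most
$$
Cn^{-10}\,\mathbb E\Big[1_{\mathcal D}\prod_w(1+2\kappa|H_w|^{3/2})\Big|\mathcal F\Big]\le Cn^{-9}.
$$

Also $\mathbb P(\mathcal U\setminus\mathcal U')\le\delta_n$. The restrictions of $\mathbb Q_{\mathcal N}$ and $\mathbb Q_{\mathcal N'}$ to $\mathcal U$ are therefore within $O(n^{-4})$ in total variation. Remove the at most $n$ centers in turn, and then add $\mathbb P(\mathcal U^c)$. This gives
$$
\mathrm{TV}(\mathbb Q_{\mathcal M},\mathbb Q_\emptyset)=o(1).
$$

*Step 7: Without decoding errors, the sign is hidden.* On $\mathcal U$, the data are generated from $U$ and the messages using independent padding signs and the independent direct effects. By Step 6, we may draw the messages from $\mathbb Q_\emptyset$ at a cost of $o(1)$ in total variation.

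Given $U$, these messages are independent. Every window other than the $w_i$ has law $Q_0$. For $w_i$, draw $E_i\sim$ Bernoulli$(\pi)$. If $E_i=0$, the message has law $Q_0$. If $E_i=1$, its coordinates are independent signs with means
$$
s\,\mathbb E[x_{i+b}+\rho\mid U]/2=s\rho Z_{i+b}.
$$

At most one window attached to a unit is of the form $w_i$. The probability that some unit has $K$ other nonzero messages attached is at most $n(8|\mathcal B|n^{-\gamma})^K=o(1)$.

Condition on $U$, on the $E_i$, and on which messages are nonzero. Outside that exceptional event, the variables $Kf(g_j)$ are independent sums of $K$ independent signs. All these signs are fair, except that for $j\in i+\mathcal B$ one of them has mean $s\rho Z_jE_i$.

Up to $o(1)$ in total variation, the law of $KY$ given $Z$ is therefore as follows. Controls, and units outside the cores, have independent sums of $K$ fair signs. Independently for each core, the vector of treated outcomes is the sum of three independent vectors:

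* independent sums of $K-1$ fair signs;
* signs that are independent with mean $s\rho E_i$ given $E_i$;
* signs that are independent with mean $-s\rho E_i'$ given $E_i'$.

Changing $s$ exchanges the laws of the last two vectors, so this law does not depend on $s$. The law of $Z$ does not depend on $s$ either.

The two laws of the data are thus at distance $o(1)$. For any estimator, under at least one of the priors, the event $s\hat\tau\ge0$ has probability at least $1/2-o(1)$. Together with (4), this proves the proposition. ∎

### B.2 Lower bounds for Sections 4.2 and 4.3

*Proof of Theorem 4.2(ii).* Choose $\rho_0>0$ with $\mathsf C(\rho_0)\le1/m_0(1)$. Decreasing the radius shrinks the class, so we may assume that $1<I\le2$. For large $n$ we then have $m\ge m_0(1)\log n$ and $m\rho^2\le5\log n$.

Take $y=1$, and take $\varepsilon$ and $\gamma$ small enough that $1+\varepsilon<(1-\sqrt\gamma)I$. Then $\limsup\theta<\rho$, so $p_\rho\to1$ by the law of large numbers. Since $m=O(\log n)$, the bound in Proposition B.1 stays above a positive constant. ∎

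*Lower bound in Theorem 4.3.* If $I=0$, take $f=0$, standard Gaussian noise, and the two constant effects $\pm n^{-1/2}$. The relative entropy between the two models is bounded, so the risk is at least $cn^{-1/2}$. If $I>1$, decrease the radius so that $I=1$.

For $0<I\le1$, take $y=\min(1,4I)$. Since $\rho\to0$, we have $m/\log n\to\infty$ and $m\rho^2\sim2I\log n$. In particular, $\rho=n^{-o(1)}$. Also,
$$
M\theta^2/2\sim(y+\varepsilon)\log n,\qquad M\rho^2/2\ge\{(1-\sqrt\gamma)I+o(1)\}\log n,\qquad\theta>\rho.
$$
Apply the type bound at the smallest attainable mean that is at least $\theta$. This gives
$$
p_\rho\ge(M+1)^{-2}e^{-(1+o(1))M(\theta-\rho)^2/2}\ge n^{-\left(\sqrt{y+\varepsilon}-\sqrt{(1-\sqrt\gamma)I}\right)^2-o(1)}.
$$
Because $(\sqrt y-\sqrt I)^2\le y/4$, the condition $p_\rho\ge n^{-y/3}$ holds for small $\varepsilon$ and $\gamma$. Apply Proposition B.1, and then let $\gamma$ and $\varepsilon$ tend to zero. The resulting exponent is
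$$
\frac{1-y}2+(\sqrt y-\sqrt I)^2=\beta(I).\qquad∎
$$

## Appendix C. Proof of Examples

In a decay class, Assumption 3 holds at radius $k$ with $r=r_k$: for each pattern, take any interference value that it attains.

*Proof of Example 2.* Choose $k$ with $2k^2\mathsf C(\rho)\sim I\log n$, where $0<I<1$. Theorem 4.1 and the proof of Theorem 4.2(i) bound the risk by $Cr_k+n^{-c}$.

For the lower bound, choose $R$ with $2R^2\mathsf C(\min(\rho,\rho_0))\sim I'\log n$, where $I'>1$. Multiply the interference functions and direct effects in the noiseless construction by $r_R/2$. The resulting models belong to the decay class, so the minimax error is at least $cr_R$.

Fixed choices of $I$ and $I'$ give the polynomial case. Letting $I\uparrow1$ and $I'\downarrow1$ gives the exponential case. ∎

*Proof of Example 3.* Take $k=\lceil\sqrt{(\log n)/8}\rceil$, so that $r_k\le n^{-1/2}$ and $m\sim\frac14\log n$. For fixed $t<1$, Lemma A.2 gives $J(\eta)\le\eta^tn^{\rho^2/4+C\rho^4+o(1)}$. Optimize over $\eta$ in Theorem 4.1, and let $t\uparrow1$. ∎
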